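# WaveFreeze: Coupled Mask Sampling for Parameter Freezing in Pipeline Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-aware parameter freezing chooses freeze ratios with a linear program and applies them through random masks. The program sees only expected execution times. We ask, within its own timing model, whether the pipeline runs at the planned speed.

Consider 1F1B with $S$ identical stages, a common freeze ratio $r$, and long batches. Suppose each backward action is frozen as a whole by an independent coin. As $S$ grows, the saved fraction of parameter-gradient time tends to **zero** for $r\le 1/2$ and to $1-2\sqrt{r(1-r)}$ for $r>1/2$. With independent coins for $n$ equal tensors per stage, the loss per microbatch has order $n^{-1/2}$. Among fixed-order schedules with one stage per device and unsplit backward passes, lowering this order takes exactly $2S-1$ microbatches of memory.

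We propose ***WaveFreeze***, which shares one random seed along each diagonal of the schedule. In the setting above, its expected batch time equals the planned time, with no extra memory. For arbitrary stages and ratios, it loses at most half the time of the largest tensor per microbatch on long 1F1B batches, which is worst-case optimal within a factor of two.

## 1. Introduction

Pipeline parallelism trains a large model by assigning consecutive stages to different devices and streaming microbatches through them. *Parameter freezing* shortens this computation by skipping some parameter gradients. TimelyFreeze (Cho et al., 2026) combines the two. It represents a batch as a directed acyclic graph (DAG), solves a linear program (LP) for the freeze ratio of each backward action, and freezes a random set of parameters at that ratio.

However, the LP minimizes the *longest path of the expected durations*, whereas training pays the *expected longest path*. The latter depends on the joint distribution of the masks, which the LP leaves open. Unlike hardware jitter, this distribution is chosen by the designer. How much of the planned speedup survives independent sampling, and which joint distribution should be used instead?

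In this paper, we answer both questions for the 1F1B schedule. We show that its critical paths are, up to end effects, the paths of the Seppäläinen–Johansson percolation model in a strip. They move between stages to avoid frozen actions, so uncoordinated freezing can leave the batch time almost unchanged. The same representation leads to ***WaveFreeze***, in which stage $s$ seeds the mask of microbatch $m$ with $m-s$.

Our contributions are the following. The first two concern identical stages with a common freeze ratio.

- **Exact law for independent masks**: We determine the best and worst speedup of i.i.d. masks under 1F1B in the limit of long batches and deep pipelines. The speedup vanishes exactly when an action freezes nothing with probability at least $1/2$.
- **Sharp memory threshold**: With independent coins for many small tensors, every fixed-order schedule that holds at most $2S-2$ microbatches loses time linear in the standard deviation of an action. With $2S-1$ microbatches, a quadratic loss is achievable. This assumes one stage per device and unsplit backward passes.
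- **Coupled sampling**: WaveFreeze preserves the law of every coordinate of the gradient update. For arbitrary stages and ratios, its overhead on long 1F1B batches is worst-case optimal within a factor of two. For identical stages with a common ratio, the overhead is zero.

## 2. Preliminary and Related Work

### 2.1 Pipeline Parallelism

A batch has $M$ microbatches and $S$ stages, with $M\ge S\ge2$ and one stage per device. Put $N=M+S-1$. Stage $s$ runs a forward action $f(m,s)$ and a backward action $b(m,s)$ for each microbatch $m$.

A *schedule* orders the actions of each stage, with $f(m,s)$ before $b(m,s)$. Unless stated otherwise, the orders are fixed before masks are drawn. The DAG of the schedule has the edges
$$f(m,s)\to f(m,s+1),\qquad b(m,s+1)\to b(m,s),$$
and an edge between consecutive actions of each stage. This is the DAG of Cho et al. with redundant edges removed. The batch time is the length of its longest path, and communication takes no time. The *memory* of a schedule is the largest number of microbatches that have completed their forward but not their backward action on stage 1.

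**GPipe.** Each stage runs all forward actions and then all backward actions, both in microbatch order (Huang et al., 2019). The memory is $M$.

**1F1B.** For $k=1,2,\dots$, stage $s$ runs $f(k,s)$ and then $b(k-S+s,s)$, omitting actions that do not exist (Narayanan et al., 2019; Fan et al., 2021). We say that these actions belong to *wave* $k$. The memory is $S$.

**Eager 1F1B.** Stage $s$ instead follows $f(k,s)$ by $b(k-2(S-s),s)$. Zhuang et al. (2023) introduced this schedule to hide communication. The memory is at most $2S-1$.

### 2.2 Parameter Freezing

Stage $s$ consists of *units*, such as weight tensors, whose gradients are either computed or skipped. Unit $j$ takes time $u_{s,j}>0$, and $q$ denotes the largest unit time. A forward action takes time $F_s>0$. A backward action takes time $B_s>0$ plus the times of its unfrozen units.

A *plan* assigns a ratio $r_{m,s}\in[0,1]$ to each backward action. A *sampler* is any joint distribution of masks that freezes each unit of $b(m,s)$ with probability $r_{m,s}$. We write $T$ for the realized batch time, and $P$ for the *planned time* computed from expected durations. The LP of Cho et al. minimizes $P$ subject to $\sum_m r_{m,s}\le r_{\max}M$ for every stage. Jensen's inequality gives $\mathbb ET\ge P$, as is classical for project networks (Fulkerson, 1962).

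**Random Execution Times.** Jiang et al. (2024) show numerically that 1F1B degrades under variable execution times and attribute this to its lack of buffered work. Wu et al. (2025) relate extra warm-up microbatches to the communication delay that a link can absorb. Liu et al. (2026) give an upper bound on the batch time of a readiness-driven runtime. To our knowledge, no exact law for the slowdown and no memory threshold over all execution orders were known.

Path representations are standard for tandem queues (Glynn & Whitt, 1991). The percolation constant that we use is due to Seppäläinen (1998). Our part is the reduction from 1F1B and the results built on it.

### 2.3 Baseline Samplers

In the *balanced setting*, all stages have the same times $F,B,u_1,\dots,u_n$, and all ratios equal $r\in(0,1)$. We then write
$$W=\sum_j u_j,\qquad c=F+B+(1-r)W.$$
GPipe and 1F1B both have planned time $P=Nc$ (Lemma A.1).

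Cho et al. draw masks locally at each stage and prescribe no dependence between stages. Our baselines are therefore the *i.i.d. samplers*, whose masks are independent and identically distributed across actions. We use three of them.

**Bernoulli.** Every unit has its own independent coin.

**All-or-Nothing.** One coin freezes all units of the action. For $n=1$, this is the only i.i.d. sampler.

**Fixed-Count.** For $n$ equal units, a uniformly random set of $\lfloor nr\rfloor$ or $\lceil nr\rceil$ units is frozen, with mean size $nr$.

## 3. Proposed Framework: WaveFreeze

WaveFreeze turns a plan into masks in three phases: *(1) Wave Assignment*, *(2) Time-Preserving Rounding*, and *(3) Freezing*. The stages need only a common random seed.

**Example.** Take 1F1B with two identical stages, one unit each, and $r=1/2$. Each wave costs as much as the slower of its two stages. With independent coins, both stages are frozen in a quarter of the waves, so half of the planned saving is lost. With one coin per wave, both are frozen in half of the waves, and nothing is lost.

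### 3.1 Phase I: Wave Assignment

The *level* of a backward action is the largest number of backward actions on a path ending at it. Let $H$ be the largest level. In GPipe and 1F1B, the level of $b(m,s)$ is its wave number $m+S-s$, and $H=N$.

At each training step, every level $k$ receives a fresh random seed $\omega_k$ and a uniform variable $\xi_k\in[0,1]$. These are independent of each other and of the data.

### 3.2 Phase II: Time-Preserving Rounding

An action with ratio $r_{m,s}$ and level $k$ starts from $x_j=r_{m,s}$ for all its units. While at least two coordinates are fractional, it takes the first two, $i$ and $j$, and updates
$$(x_i,x_j)\leftarrow\big(x_i+t/u_{s,i},\;x_j-t/u_{s,j}\big).$$
The values of $t$ that keep both coordinates in $[0,1]$ form an interval around zero. Using $\omega_k$, the action chooses one of its two endpoints so that $\mathbb Et=0$. This is balanced sampling with one constraint (Deville & Tillé, 2004).

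### 3.3 Phase III: Freezing

The action freezes the units with $x_j=1$ and keeps those with $x_j=0$. If a fractional coordinate $x_j$ remains, that unit is frozen exactly when $\xi_k<x_j$. Rounding against a common threshold is a known device for time–cost tradeoff LPs (Skutella, 1998). Here the threshold is shared within a level and is independent across levels.

### 3.4 Batch-Time Analysis

**Theorem 3.1 (WaveFreeze).** *For any schedule, stage times, and plan, the following hold.*

(a) *WaveFreeze is a sampler for the plan, and the masks of each stage are independent across microbatches.*

(b) *Its batch time satisfies $\mathbb ET\le P+qH/2$.*

(c) *Under GPipe or 1F1B with identical stages, if $r_{m,s}$ depends only on $m-s$, then $\mathbb ET=P$.*

Parts (a) and (b) use only that the actions computing a stage's parameter gradients are totally ordered in the DAG. They therefore also apply to interleaved and zero-bubble schedules, with levels counted over those actions.

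**Convergence.** By part (a), each coordinate of the masked gradient average has the same conditional law as under independent coins. The mean and the expected squared norm of the update are thus unchanged. The convergence proof of Cho et al. uses the masks only through these two quantities, so their bound carries over under its remaining assumptions.

**Critical Paths.** Let $c_s(k)$ be the total duration of the actions of stage $s$ in wave $k$ of 1F1B. A *route* is a sequence of stages $(s_k)$ with
$$s_{k+1}\ge s_k-1.$$
Lemma A.2 shows that, for arbitrary stage times and masks,
$$T=\max_{\text{routes}}\sum_{k=S}^{M}c_{s_k}(k)+O(1),\tag{1}$$
where the error is nonnegative and bounded independently of $M$. Every sequence in $\{s,s+1\}$ is a route, so
$$T\ \ge\ \frac12\sum_{k=S}^M\Big(c_s(k)+c_{s+1}(k)+|c_s(k)-c_{s+1}(k)|\Big).\tag{2}$$

**Necessity of Waves.** In the balanced setting, (2) implies that every sampler satisfies
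$$\sum_{k=S}^M\mathbb E|c_s(k)-c_{s+1}(k)|\le2(\mathbb ET-P)+4(S-1)c.$$
A sampler with overhead $o(M)$ must therefore nearly equalize durations within almost every wave.

## 4. Results and Discussion

For balanced 1F1B, we measure a sampler by its *realized freeze ratio*
$$\gamma_S=\lim_{M\to\infty}\frac{N(F+B+W)-\mathbb ET}{MW}.$$
This is the time saved per microbatch, as a fraction of $W$. The plan predicts $\gamma_S=r$. Define
$$\varphi(x)=\begin{cases}0,&0\le x\le1/2,\\ 1-2\sqrt{x(1-x)},&1/2<x\le1.\end{cases}$$

**Table 1.** Realized freeze ratio under balanced 1F1B with one unit per stage. All rows skip the same expected amount of computation.

| Sampler | $\gamma_S$ | $r=0.5$ | $r=0.8$ |
|---|---|---|---|
| Independent coins, $S=2$ | $r^2$ | 0.25 | 0.64 |
| Independent coins, $S\to\infty$ | $\varphi(r)$ | 0 | 0.20 |
| One coin per microbatch | $r^S$ | $0.5^S$ | $0.8^S$ |
| **WaveFreeze**, any $S$ | $r$ | **0.50** | **0.80** |

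### 4.1 Scaling Toward Deeper Pipelines

**Theorem 4.1 (Independent Masks).** *Consider balanced 1F1B with an i.i.d. sampler. Then $\gamma_S$ exists and is nonincreasing in $S$. Its limit $\gamma_\infty$ has the following properties.*

(a) *$\gamma_\infty\ge\varphi(r)$, with equality for the all-or-nothing sampler.*

(b) *For $n$ equal units,*
$$\gamma_\infty\le\frac{\lfloor nr\rfloor+\varphi(nr-\lfloor nr\rfloor)}{n},$$
*with equality for the fixed-count sampler.*

(c) *Let $\alpha$ be the probability that an action freezes at least one unit. Then $\gamma_\infty=0$ if and only if $\alpha\le1/2$. If $\alpha<1/2$ and $\rho=\alpha/(1-\alpha)$, then for every $S$,*
$$\frac{\min_ju_j}{W}\,(1-\rho)^2\rho^S\ \le\ \gamma_S\ \le\ \rho^S.$$

Below the threshold, the benefit of freezing decays exponentially with depth. For example, all-or-nothing masks with $r=1/3$ on eight stages give $\gamma_8\le1/256$. Part (b) shows that even the best i.i.d. sampler follows a staircase. In the deep limit, raising $nr$ from an integer to the next half-integer saves no further time.

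### 4.2 Sensitivity to Mask Granularity

For an i.i.d. sampler, let $d,d'$ be independent backward durations, and put
$$\sigma^2=\operatorname{Var}d,\qquad\delta=\mathbb E(d-d')_+.$$
The Bernoulli sampler has $\sigma^2=r(1-r)\sum_ju_j^2$. The next result holds for finite batches.

**Theorem 4.2 (Bernoulli Masks).** *For balanced 1F1B with the Bernoulli sampler, $\delta\ge\sigma^2/\sqrt{6\sigma^2+q^2}$ and*
$$(M-2)\,\delta\ \le\ \mathbb ET-P\ \le\ N\,(1.67\,\sigma+0.47\,q).$$

When $\sigma\ge q$ and $M\ge3$, the overhead is thus $\Theta(M\sigma)$, with constants independent of the depth.

As an illustration, the seven matrices of a LLaMA-3-8B layer have sizes in the proportions $4:1:1:4:14:14:14$. Take time proportional to size, ignore all other parameters, and set $r=1/2$. On long batches, the Bernoulli sampler then loses at least 6.8% of the planned saving with eight layers per stage, and at least 17% with one. WaveFreeze loses none.

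### 4.3 Generalization to Other Schedules

One could keep independent masks and change the execution order instead. This reduces the order of the loss only if the memory is nearly doubled.

**Theorem 4.3 (Memory Threshold).** *Consider the balanced setting, an i.i.d. sampler, and schedules as in Section 2.1.*

(a) *Every schedule with memory $K\le2S-2$ satisfies*
$$\mathbb ET\ge Mc+\Big\lfloor\frac MK\Big\rfloor\frac{\delta}{2(S-1)}.$$

(b) *There are constants $a_S,A_S>0$ such that the Bernoulli sampler with $\sigma\ge A_Sq$ gives*
$$\mathbb ET\ge Mc+a_S\,\sigma\lfloor M/K\rfloor$$
*under any memory limit $K\le2S-2$. This holds even if the orders are chosen after all masks are seen, provided each stage runs its backward actions in microbatch order.*

(c) *Eager 1F1B, whose memory is at most $2S-1$, satisfies*
$$\mathbb ET\le(M+2S)c+SM\sigma^2/c.$$

Fix $S,F,B,W,r$ and use the Bernoulli sampler on $n$ equal units. By Theorems 4.2 and 4.3, the best overhead per microbatch on long batches is $\Theta(n^{-1/2})$ for every memory limit from $S$ to $2S-2$. It falls to $O(1/n)$ at $2S-1$. WaveFreeze has zero overhead with memory $S$.

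### 4.4 Plans Returned by the Linear Program

In the balanced setting with $r_{\max}=r$, the uniform plan is within $(S-1)c$ of optimal, since every stage has load at least $Mc$. A solver might nevertheless avoid randomness by returning ratios close to 0 or 1. This is impossible when stages must be matched to a bottleneck.

Define the *calibrated pipeline* for $S\ge3$ and $r\in(0,1)$ as follows. Stages $1,\dots,S-1$ have times $F,B$ and one unit of time $W$. Stage $S$ has no freezable unit, forward time $F$, and backward time $B+(1-r)W$. The budget is $r_{\max}=r$.

**Theorem 4.4 (Unattainable Plans).** *Run the calibrated pipeline under 1F1B, and measure savings per microbatch relative to no freezing as $M\to\infty$.*

(a) *The optimal planned saving is $rW$.*

(b) *The largest expected saving over all feasible plans and all samplers is $r^2W$. WaveFreeze attains it with the uniform plan.*

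(c) *Independent coins, applied to any plans that minimize $P$, save at most $\gamma_{S-1}W$ in expectation. Here $\gamma_{S-1}$ is the balanced all-or-nothing value, which is at most $(r/(1-r))^{S-1}$ for $r<1/2$.*

At $r=1/2$, every sampler exceeds the LP optimum by at least $q/4$ per microbatch on long batches. The bound of Theorem 3.1(b) is therefore tight within a factor of two.

## 5. Conclusion

Freeze ratios alone do not determine the speed of a pipeline. Under balanced 1F1B, independent masks can lose essentially the whole planned speedup, while WaveFreeze recovers it exactly.

Our results concern the DAG timing model, and we report no hardware experiments. The effects vanish if time can be saved at arbitrarily fine granularity. Open problems include the exact worst-case constant between $q/4$ and $q/2$, and lower bounds for interleaved and zero-bubble schedules.

## Appendix A. Lemmas

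**Lemma A.1 (Path Structure).** *In GPipe and 1F1B, assign $b(m,s)$ to wave $m+S-s$. Every path has at most $N$ forward actions. Its successive backward actions lie in consecutive waves and have nondecreasing microbatch indices. Some path has $N$ forward actions and one backward action from each of the $N$ waves. The level of a backward action equals its wave.*

*Proof.* In GPipe, no forward action follows a backward action. An edge between forward actions increases $m+s$ by one. An edge between backward actions increases the wave by one and does not decrease $m$.

In 1F1B, give an action of stage $s$ in wave $k$ the label $k+s$. Labels never decrease along edges, and they increase on every edge entering a forward action. Forward labels lie in $[2,M+S]$, so a path has at most $N$ forward actions. The label of $b(m,s)$ is $m+S$, so its microbatch index cannot decrease.

Every edge leaving a backward action enters the next wave. An edge leaving a forward action changes the wave only if that stage has no backward action in that wave. This requires a label at most $S$, which cannot occur after a backward action. Successive backward actions therefore lie in consecutive waves.

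In both schedules, consider the path through $f(1,1),\dots,f(1,S)$, all remaining actions of stage $S$, and $b(M,S-1),\dots,b(M,1)$. It has $N$ forward actions and meets every wave. Leaving stage $S$ at $b(m,S)$ instead reaches $b(m,s)$ with $m+S-s$ backward actions, which is the most possible. ∎

**Lemma A.2 (Route Representation).** *Under 1F1B, let $L$ be the maximum in (1), and let $\Gamma=\sum_s(F_s+B_s+\sum_ju_{s,j})$. Then $L\le T\le L+2S\Gamma$. The same holds for $P$, with expected durations in $L$.*

*Proof.* Let $e_s(k)$ be the time at which stage $s$ finishes wave $k$, and let $g_s(k)$ be the time at which it finishes $f(k,s)$. Put
$$\Phi_s=F_1+\dots+F_s,\qquad h_s(k)=e_s(k)-\Phi_{s-1}.$$
For $S\le k\le M$, every stage has both actions in wave $k$. Omitting stages outside $[1,S]$, we have
$$g_s(k)=F_s+\max\{g_{s-1}(k),\,e_s(k-1)\},$$
$$e_s(k)=c_s(k)-F_s+\max\{g_s(k),\,e_{s+1}(k-1)\}.$$
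Unrolling the first recursion gives $g_s(k)=\Phi_s+\max_{s'\le s}h_{s'}(k-1)$. Also, $e_{s+1}(k-1)=\Phi_s+h_{s+1}(k-1)$. Hence
$$h_s(k)=c_s(k)+\max_{s'\le s+1}h_{s'}(k-1),$$
which is the dynamic program for routes.

The initial values satisfy $0\le h_s(S-1)\le(S-1)\Gamma$, because $f(1,s)$ has finished and each wave contains at most $\Gamma$ work. Thus
$$L\le\max_sh_s(M)\le L+(S-1)\Gamma.$$
Finally, $0\le\Phi_{s-1}\le\Gamma$, and the last $S-1$ waves add at most $(S-1)\Gamma$. ∎

We also use the following published result.

**Theorem A.3 (Seppäläinen, 1998; see Martin, 2009, Eq. (5.3)).** *Let $Z(k,m)$ be i.i.d. Bernoulli$(x)$, and let*
$$\Lambda_\ell=\min_{1\le m_1\le\dots\le m_\ell\le\ell}\ \sum_{k=1}^{\ell}Z(k,m_k).$$
*Then $\Lambda_\ell/\ell\to\varphi(x)$ almost surely, and hence in mean.*

## Appendix B. Proof of Theorem 3.1

**(a)** Each rounding step preserves the mean of $x$ and makes at least one more coordinate integral. The last coin also preserves the mean, since $\xi_k$ is independent of $\omega_k$. The marginals are therefore correct. The backward actions of a stage are totally ordered, so they have distinct levels and use independent randomness.

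**(b)** Phase II preserves $\sum_ju_{s,j}x_j$. An action can therefore exceed its planned duration only if its remaining fractional unit $j$ is not frozen. In that case $x_j\le\xi_k$, and the excess is $u_{s,j}x_j\le q\xi_k$. A path has at most one backward action of each level, so $T\le P+q\sum_{k=1}^H\xi_k$. Taking expectations proves the claim.

**(c)** All backward actions of wave $k$ have the same units, ratio, and random inputs. They thus have a common duration $d_k$. Lemma A.1 gives $T=NF+\sum_kd_k$ and $P=NF+\sum_k\mathbb Ed_k$. ∎

## Appendix C. Proof of Theorem 4.1

Let $Y_s(k)\in[0,1]$ be the fraction of $W$ that stage $s$ skips in wave $k$. These variables are i.i.d. with mean $r$. Let $D_\ell$ be the minimum of $\sum_kY_{s_k}(k)$ over routes through $\ell$ consecutive waves.

The restriction of a route is a route, so $\mathbb ED_\ell$ is superadditive. By Lemma A.2,
$$\gamma_S=\lim_{\ell\to\infty}\mathbb ED_\ell/\ell.$$
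Adding a stage adds routes, so $\gamma_S$ is nonincreasing in $S$.

### C.1 The Deep Limit for Bernoulli Entries

Suppose that the entries are Bernoulli$(x)$. We show that $\gamma_\infty=\varphi(x)$.

Index the entries by wave $k$ and microbatch $m=k-S+s$. Routes are then exactly the nondecreasing sequences $(m_k)$ in the strip $0\le k-m_k\le S-1$. Extend the array independently outside the strip.

A route through $\ell$ waves uses a range of $\ell+S-1$ microbatch indices. Repeating its last index for $S-1$ more waves gives a path in a square of that size. Hence $\mathbb E\Lambda_{\ell+S-1}\le\mathbb ED_\ell+S-1$, and Theorem A.3 gives $\gamma_S\ge\varphi(x)$.

Conversely, suppose that $S\ge2\ell-1$. For each integer $i$, the square
$$i\ell+1\le k\le(i+1)\ell,\qquad (i-1)\ell+2\le m\le i\ell+1$$
lies in the strip. Optimal paths in successive squares concatenate to a route, so $\gamma_S\le\mathbb E\Lambda_\ell/\ell$. Letting $S\to\infty$ and then $\ell\to\infty$ gives $\gamma_\infty\le\varphi(x)$.

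### C.2 Parts (a) and (b)

As a minimum of linear functions, $D_\ell$ is concave in each entry. For concave $g$ on $[0,1]$, we have $\mathbb Eg(Y)\ge(1-r)g(0)+rg(1)$. Replacing the entries one at a time by Bernoulli$(r)$ variables therefore cannot increase $\mathbb ED_\ell$. Together with C.1, this proves (a).

For equal units, $nY$ is an integer with mean $nr$. Apply Jensen's inequality to the piecewise linear interpolation of $g$ on the multiples of $1/n$. It shows that $\mathbb Eg(Y)$ is largest when
$$nY=\lfloor nr\rfloor+\text{Bernoulli}(nr-\lfloor nr\rfloor).$$
The fixed-count sampler thus maximizes $\mathbb ED_\ell$. Every route collects the constant $\lfloor nr\rfloor/n$ in each wave, and C.1 applies to the remainder. This proves (b).

### C.3 Part (c)

Let $Z=\mathbf 1\{Y>0\}$, which is Bernoulli$(\alpha)$. We have $(\min_ju_j/W)Z\le Y\le Z$, so the threshold follows from C.1. It remains to prove $(1-\rho)^2\rho^S\le\gamma_S\le\rho^S$ for the entries $Z$ when $\alpha<1/2$.

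Extend $Z_s(k)$ independently to all $s\ge1$. Set $V_0=0$, and let $V_k+1$ be the smallest $s\ge\max\{V_{k-1},1\}$ with $Z_s(k)=0$. Then
$$V_k=(V_{k-1}-1)_++G_k,$$
where the $G_k$ are i.i.d. with $\Pr(G_k\ge g)=\alpha^g$ for $g\ge0$.

**Upper Bound.** The sequence $s_k=\min\{V_k+1,S\}$ is a route, and it pays only when $V_k\ge S$. The law $\Pr(V\ge v)=\rho^v$ is invariant for the recursion. Indeed, its generating function after one step is
$$\frac{(1-\rho)(1+\rho-\rho z)}{1-\rho z}\cdot\frac{1-\alpha}{1-\alpha z}=\frac{1-\rho}{1-\rho z}.$$
The recursion is monotone and starts at zero, so $\Pr(V_k\ge S)\le\rho^S$. Hence $\gamma_S\le\rho^S$.

**Lower Bound.** By induction, a route with zero cost through wave $k$ has $s_k\ge V_k+1$. Every route therefore pays at least once by the time $\tau=\min\{k:V_k\ge S\}$. Restart the construction after $\tau$ and repeat. The elementary renewal theorem gives $\gamma_S\ge1/\mathbb E\tau$.

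Put $\psi(v)=\rho^{-v}-(\rho^{-1}-1)v$. We have $\mathbb EG_k=\rho$ and $\mathbb E\rho^{-G_k}=\rho^{-1}$. Checking $v=0$ and $v\ge1$ separately gives
$$\mathbb E[\psi(V_k)-\psi(V_{k-1})\mid V_{k-1}=v]=(1-\rho)^2/\rho.$$
By memorylessness, given $\tau$, the overshoot $V_\tau-S$ has the law of $G_1$. Optional stopping at $\tau\wedge t$ now yields
$$\frac{(1-\rho)^2}{\rho}\,\mathbb E(\tau\wedge t)\le\mathbb E\rho^{-V_{\tau\wedge t}}\le\rho^{-S-1}.$$
Letting $t\to\infty$ gives $\mathbb E\tau\le\rho^{-S}(1-\rho)^{-2}$. ∎

### C.4 Remaining Entries of Table 1

For $S=2$, every sequence of stages is a route. Hence $\gamma_2=\mathbb E\min\{Y_1,Y_2\}=r^2$.

With one coin per microbatch, every route pays in wave $k$ when microbatches $k-S+1,\dots,k$ are all frozen. Let $m_k$ be the larger of $k-S+1$ and the last unfrozen index at most $k$, if there is one. This sequence is nondecreasing and pays in no other wave. Thus $\gamma_S=r^S$.

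## Appendix D. Proof of Theorem 4.2

**The Bound on $\delta$.** The variable $X=d-d'$ is a sum of independent symmetric terms, each at most $q$ in absolute value. Hence $\mathbb EX^2=2\sigma^2$ and $\mathbb EX^4\le12\sigma^4+2\sigma^2q^2$. Hölder's inequality gives
$$2\delta=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{2\sigma^2}{\sqrt{6\sigma^2+q^2}}.$$

**Lower Bound.** Put $s_1=s_M=S$. For $1<k<M$, let $s_k\in\{S-1,S\}$ be the stage with the longer backward action in wave $k$. The chosen backward actions of waves $k-1$ and $k$ are joined by a path through $1+s_k-s_{k-1}$ forward actions.

Prepend $f(1,1),\dots,f(1,S)$ and append $b(M,S-1),\dots,b(M,1)$. The resulting path has $N$ forward and $N$ backward actions. Each of the $M-2$ choices adds $\delta$ to its expected length, so $\mathbb ET\ge Nc+(M-2)\delta$.

**Upper Bound.** The difference $T-P$ is at most the largest sum of centered backward durations along a path ending at $b(M,1)$. By Lemma A.1, the backward actions of such a path are determined by a nondecreasing sequence in $\{0,\dots,M\}^N$, where 0 marks the waves before its first backward action. There are $J\le\binom{N+M}{M}\le4^N$ such sequences.

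Each sum consists of independent centered terms bounded by $q$, with total variance at most $N\sigma^2$. By Bernstein's inequality, its log moment generating function is at most $N\sigma^2t^2/(2(1-qt/3))$ for $0<t<3/q$. For $J$ variables satisfying this bound, the expected maximum is at most $\sqrt{2N\sigma^2\ln J}+(q/3)\ln J$ (Boucheron et al., 2013, Corollary 2.6). Therefore
$$\mathbb ET-P\le N\Big(2\sqrt{\ln2}\,\sigma+\tfrac23q\ln2\Big)\le N(1.67\sigma+0.47q).\qquad∎$$

## Appendix E. Proof of Theorem 4.3

### E.1 Auxiliary Definitions

Let $f_s[x]$ and $b_s[y]$ be the $x$-th forward and $y$-th backward action in the order of stage $s$. Let $d_s[y]$ be the duration of $b_s[y]$, and let the $d_s[0]$ be extra independent copies of a backward duration. Counting completed predecessors shows that $f_s[x]$ ends by the start of $f_{s+1}[x]$, and that $b_{s+1}[y]$ ends by the start of $b_s[y]$.

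The *count* at a point in a stage's order is the number of earlier forward actions minus the number of earlier backward actions. A *peak* of stage $s$ is a pair $(x,y)$ such that $b_s[y]$ immediately follows $f_s[x]$. Its *interval* is $\{y,\dots,x\}$, and its *height* is $x-y+1$, the count at that point.

For a peak $(x,y)$ of stage $s+1$, its *window* is the time from the end of $f_s[x]$ to the start of $b_s[y]$. The window has length at least $F+d_{s+1}[y]$. The peak is *tight* if stage $s$ runs at most one forward and at most one backward action in the window. In that case, the idle time of stage $s$ in the window is at least
$$\big(d_{s+1}[y]-d_s[y-1]\big)_+.\tag{3}$$

### E.2 Tight Peaks

**Lemma E.1.** *If the memory is at most $K\le2S-2$, then every peak has height at most $K$, and every $i\in\{1,\dots,M\}$ lies in the interval of a tight peak.*

*Proof.* Suppose that $f_s[x]$ precedes $b_s[y]$. A point between them with the largest count is preceded by a forward action and followed by a backward action. It is therefore a peak $(x',y')$ with $x'\ge x$ and $y'\le y$.

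Now let $(x,y)$ be a peak of stage $s+1$ with height $h$. Suppose that stage $s$ runs $n_f$ forward and $n_b$ backward actions in its window. The count of stage $s$ is $h+n_b$ just after $f_s[x]$, and $h+n_f$ just before $b_s[y]$. Hence stage $s$ has a peak whose interval contains $\{y,\dots,x\}$ and whose height is at least $h+\max\{n_f,n_b\}$. Iterating down to stage 1 shows that $h\le K$.

Since $f_S[i]$ precedes $b_S[i]$, some peak of stage $S$ contains $i$ in its interval. Iterate from this peak. Every peak that is not tight raises the height by at least two. If none of the $S-1$ steps were tight, stage 1 would have a peak of height at least $2S-1>K$, a contradiction. ∎

### E.3 Parts (a) and (b)

For each multiple $i$ of $K$ in $\{1,\dots,M\}$, choose a tight peak whose interval contains $i$. An interval has at most $K$ elements, so these $\lfloor M/K\rfloor$ peaks are distinct. The peak $(x,y)$ chosen for $i$ satisfies $i-K<y\le i$.

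Distinct peaks of one stage have distinct values of $x$. A tight window begins when $f_s[x]$ ends, and it closes before $f_s[x+2]$ starts, if that action exists. Each instant on stage $s$ therefore lies in at most two tight windows.

The batch time equals the busy time plus the idle time of any stage. Averaging over stages $1,\dots,S-1$ gives
$$\mathbb ET\ge Mc+\frac1{2(S-1)}\,\mathbb E\!\!\sum_{\text{chosen peaks}}\!\!\big(d_{s+1}[y]-d_s[y-1]\big)_+.\tag{4}$$
For fixed orders, the chosen peaks are deterministic, and each term has mean $\delta$. This proves (a).

In (b), $d_s[y]$ is the duration of $b(y,s)$, so the array is i.i.d. however the orders are chosen. For each $i$, consider the event
$$2s\le\frac{d_s[y]-\mathbb Ed}{\sigma}\le2s+1\qquad\text{for all }1\le s\le S,\quad i-K\le y\le i.$$
It involves at most $2S^2$ independent variables. By the Berry–Esseen theorem, each normalized duration is within $O(q/\sigma)$ of a standard Gaussian in Kolmogorov distance. When $\sigma\ge A_Sq$ for a sufficiently large $A_S$, the event thus has probability at least some $p_S>0$.

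On this event, (3) is at least $\sigma$ for whichever peak was chosen for $i$. Then (4) proves (b) with $a_S=p_S/(2(S-1))$.

### E.4 Part (c)

First give all actions their expected durations. Start slot $k$ of stage $s$ at time
$$(k-1)c+(s-1)(F+c/2).$$
Use the first $F$ time units of the slot for $f(k,s)$, and the remaining $c-F$ for $b(k-2(S-s),s)$. This timetable respects the eager order and ends at time $(M+2S-2)c$. By substitution, every edge between different stages has slack $c/2$. A path with $j$ such edges therefore has planned length at most $(M+2S-2)c-jc/2$.

Next, fix a stage and let $\varepsilon_y$ be its centered backward durations. Starting from $R_0=0$, define
$$R_y=\min\{(R_{y-1}+\varepsilon_y)_+,\,c/2\},\qquad O_y=(R_{y-1}+\varepsilon_y-c/2)_+.$$
We have $(R_{y-1}+\varepsilon_y)^2\ge R_y^2+cO_y$. Taking expectations and summing gives $\mathbb E\sum_yO_y\le M\sigma^2/c$.

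We also have $\varepsilon_y\le R_y-R_{y-1}+O_y$. Over any interval of indices, the sum of the $\varepsilon_y$ is therefore at most $c/2$ plus the sum of the $O_y$.

A path with $j$ edges between stages splits into $j+1$ disjoint runs, each consisting of consecutive actions of one stage. Its realized length is thus at most
$$(M+2S-2)c-\frac{jc}2+\frac{(j+1)c}2+\sum_{\text{stages}}\sum_yO_y.$$
This bound is the same for every path, and its expectation is at most $(M+2S)c+SM\sigma^2/c$. ∎

## Appendix F. Proof of Theorem 4.4

Put $c=F+B+(1-r)W$, so that $c_S(k)=c$ for $S\le k\le M$. All $O(1)$ terms below are bounded independently of $M$. Without freezing, Lemma A.2 gives a batch time of $M(c+rW)+O(1)$.

**(a)** Stage $S$ forces $P\ge Mc$ for every plan, and the uniform plan has $P=Nc$.

**(b)** The maximum of $c_{S-1}(k)$ and $c_S(k)$ is $c+rW$ if stage $S-1$ is unfrozen in wave $k$, and $c$ otherwise. By the budget, the first case occurs in at least $(1-r)M-O(1)$ waves in expectation. Hence (2) gives
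$$\mathbb ET\ge M\big(c+r(1-r)W\big)-O(1)$$
for every feasible plan and every sampler.

Under WaveFreeze with the uniform plan, stages $1,\dots,S-1$ share one coin per wave. Thus $\mathbb E\max_sc_s(k)=c+r(1-r)W$, and Lemma A.2 gives the matching upper bound. The saving is $rW-r(1-r)W=r^2W$.

**(c)** Let $\bar c_s(k)$ be the expected wave durations of a plan that minimizes $P$. The budget gives $\sum_{k=S}^M\bar c_s(k)\ge Mc-O(1)$ for every $s$, while $P\le Nc$. Applying (2) to the expected durations yields
$$\sum_{k=S}^M|\bar c_s(k)-\bar c_{s+1}(k)|=O(1).$$
Since $\bar c_S(k)=c$, the triangle inequality gives $\sum_{s<S}\sum_m|r_{m,s}-r|=O(1)$.

We can therefore couple the independent coins of this plan with those of the uniform plan so that only $O(1)$ of them differ in expectation. The two expected batch times then differ by $O(1)$. For the uniform plan, restricting routes to stages $1,\dots,S-1$ gives
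$$\mathbb ET\ge M(c+rW-\gamma_{S-1}W)-o(M).$$
The bound for $r<1/2$ follows from Theorem 4.1(c). ∎
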